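\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Critical Constants for Stabilization of a Cascaded ODE-Wave Equation with Unknown Boundary Nonlinearity and Arbitrarily Small Latency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how large an unknown boundary nonlinearity feedback can overcome in an ODE-wave cascade. Instantaneous disturbance rejection places no limit on its size. We show that any positive latency imposes a limit, and that this limit stays finite as the latency tends to zero. Size is measured against the energy seminorm of the wave, and the ODE satisfies the usual controllability and observability conditions. For sector-bounded nonlinearities the critical constant is exactly $1/2$. Below it, a linear output feedback with small latency gives exponential input-to-state stability. Above it, every controller with positive latency, even a nonlinear adaptive one that reads the full state, allows exponential growth for some nonlinearity. For time-independent Lipschitz nonlinearities, with stability required uniformly over the class, the critical constant is exactly $1/\sqrt2$ among linear time-invariant controllers. It is also exactly $1/\sqrt2$ among arbitrary sampled-data controllers added to a wave-absorbing loop, and it lies in $[1/\sqrt2,1]$ among all controllers with positive latency. The factor $\sqrt2$ beyond the small-gain bound comes from the sumset inequality on the circle.
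\end{abstract}

\section{Introduction}

An ordinary differential equation (ODE) actuated through a wave equation is a standard model for a load at the end of a drill string or a cable. Such cascades have been stabilized by backstepping \cite{Krstic,BK}. When an unknown force acts at the controlled end, active disturbance rejection control (ADRC) estimates the force and subtracts it \cite{GuoJin}. The infinite-dimensional estimators of Feng and Guo \cite{FengGuo} and of Zhou and Weiss \cite{ZhouWeiss} do so without a bound on its derivative. Mei and Tang \cite{MeiTang} used such an estimator for an ODE-wave cascade with four interconnections, and Humaloja and Paunonen \cite{HP} developed the method for abstract boundary control systems. These works do not restrict the size of the state-dependent part of the force, called the internal uncertainty. It is any continuous function of the wave state in \cite{MeiTang}, and any locally Lipschitz function of linear growth in \cite{HP}.

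In these designs the present measurement acts on the present input, whereas a controller that computes its input needs some time to react. Small delays can destabilize a given boundary feedback \cite{DLP,LRW}, but a known delay can also be used to stabilize a string \cite{Gugat}. Neither fact tells us how much uncertainty the best controller can handle. In finite dimensions this question goes back to Xie and Guo \cite{XieGuo}, who found the critical Lipschitz constant $3/2+\sqrt2$ for scalar discrete-time plants; see \cite{Liu} for vector plants. For a scalar ODE sampled with period $\tau$, the tolerable Lipschitz constant is of order $1/\tau$ \cite{XueGuo}, so the instantaneous theory is recovered as $\tau\to0$. We show that for the wave equation it is not recovered.

We consider the system of \cite{MeiTang}, allowing the uncertainty to depend on the ODE state as well:
\begin{equation}\label{plant}
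\left\{\begin{array}{l}
\dot X(t)=AX(t)+B_1w(0,t)+B_2w_t(0,t)+B_3w(1,t)+B_4w_t(1,t),\\
w_{tt}(x,t)=w_{xx}(x,t),\quad x\in(0,1),\ t>0,\\
w_x(0,t)=0,\qquad w_x(1,t)=u(t)+f(z(t))+d(t),\\
y(t)=\{w_t(0,t),\,w(1,t),\,CX(t)\}.
\end{array}\right.
\end{equation}
Here $z=(X,w,w_t)\in\mathbb H=\R^n\times H^1(0,1)\times L^2(0,1)$ is the state, $u$ is the control and $y$ is the measurement. The function $f:\mathbb H\to\R$ and the disturbance $d\in L^\infty(0,\infty)$ are unknown, and $F(t)=f(z(t))+d(t)$ is the total disturbance. We split the norm into the energy seminorm and a lower-order part:
\[
|z|_1=\Big(\int_0^1(w_x^2+w_t^2)\,dx\Big)^{1/2},\qquad |z|_0=|X|+\|w\|_\infty,\qquad \|z\|=|z|_1+|z|_0 .
\]
For $L,M\ge0$, the \emph{sector class} and the \emph{Lipschitz class} are
\begin{align*}
\mathcal S(L,M)&=\{f\text{ locally Lipschitz}:\ |f(z)|\le L|z|_1+M|z|_0\},\\
\mathcal L(L,M)&=\{f:\ f(0)=0,\ |f(z)-f(z')|\le L|z-z'|_1+M|z-z'|_0\}.
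\end{align*}

A \emph{controller with latency} $\tau>0$ is any rule assigning an input $u\in L^2_{\rm loc}[0,\infty)$ to each trajectory $z$ of the plant, such that $u|_{[0,t+\tau]}$ is determined by $z|_{[0,t]}$ for every $t\ge0$. The rule may be nonlinear, discontinuous, time-varying or adaptive. We also use two subclasses.
\begin{itemize}
\item The controller is \emph{linear time-invariant} (LTI) if the rule is linear and commutes with right shifts on trajectories starting from $0$.
\item The controller is \emph{digital} if $2u(t)+w_t(0,t-1)$ is constant on each interval $[j\tau,(j+1)\tau)$. Thus an arbitrary sampled-data law is added to the loop $-\frac12w_t(0,t-1)$, which absorbs the returning wave.
\end{itemize}
Measured signals are set to zero for negative times. A controller \emph{stabilizes} a class if there are $\Gamma,\omega>0$ such that
\begin{equation}\label{ISS}
\|z(t)\|\le\Gamma\big(e^{-\omega t}\|z(0)\|+\|d\|_\infty\big),\qquad t\ge0,
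\end{equation}
for all $f$ in the class, all $d$ and all $z(0)$. For fixed $M$, the \emph{critical constant} is the supremum of the $L$ for which some controller, with some positive latency, stabilizes the class.

{\bf As in \cite{MeiTang}, we assume throughout that $(A,C)$ is observable and that $(A,\,AB_2+B_1+(\cosh A)(AB_4+B_3))$ is controllable.} The contributions are the following.

1) For the sector class the critical constant is $1/2$. For $L>1/2$, every controller with positive latency has an exponentially growing trajectory for some $f\in\mathcal S(L,0)$, even with $d=0$. For $0<L<1/2$, the supremum of the attainable rates $\omega$ is the root of $L^2(e^{4\omega}-1)=\omega$ (Theorems \ref{positive} and \ref{sector}).

2) For the Lipschitz class the critical constant is $1/\sqrt2$, both among digital controllers and among LTI controllers (Theorems \ref{positive}, \ref{lip} and \ref{lti}).

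3) For the Lipschitz class and unrestricted controllers, the critical constant lies in $[1/\sqrt2,1]$ (Theorems \ref{positive} and \ref{lip}). So learning $f$ from past data cannot remove the limit. We do not determine the exact value in this case.

4) All the positive results are achieved by one linear design, which uses only the three measurements in (\ref{plant}) and differentiates none of them. The constants $1/2$, $1/\sqrt2$ and $1$ do not depend on $M$ or on the ODE.

To our knowledge, these are the first exact limits of this type for a boundary controlled PDE. Section 2 constructs the controller and proves stability. Section 3 proves the impossibility results, and Section 4 concludes.

\section{Stabilization below the critical constants}

By d'Alembert's formula, the finite-energy solutions of the wave equation with $w_x(0,t)=0$ are
\[
w(x,t)=\tfrac12[v(t-1+x)+v(t-1-x)],\qquad v\in H^1_{\rm loc}[-2,\infty).
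\]
Put $\xi=\dot v$ and $\xi^t=\xi(t+\cdot)\in L^2(-2,0)$. Then $\xi^t=\Xi z(t)$, where $(\Xi z)(-1\pm x)=w_t(x)\pm w_x(x)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the $L^2$ inner product and norm. We have
\begin{equation}\label{xi}
\xi(t)=\xi(t-2)+2u(t)+2F(t),\qquad w_t(0,t)=\xi(t-1),\qquad |z|_1=\|\Xi z\|_2/\sqrt2 .
\end{equation}

For given $u$, the function $t\mapsto f(z(t))$ is a fixed point of a map on $C[0,h]$ whose local Lipschitz constant is $O(\sqrt h)$. This gives local existence and uniqueness for $f$ in either class. By linear growth and Gronwall's inequality, $F$ is bounded on bounded intervals, so the solution is global. Proceeding in steps of length $\tau$, we see that every controller with latency $\tau$ gives a unique global closed-loop solution.

Set $b_0=AB_2+B_1$, $b_1=AB_4+B_3$ and $B=e^{-A}[b_0+(\cosh A)b_1]$. The pair $(A,B)$ is controllable. Define
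\begin{align*}
(\mathbb Pv)(t)={}&-B_2v(t-1)-\tfrac12B_4[v(t)+v(t-2)]\\
&+\int_0^1e^{A(s-1)}b_0v(t-s)\,ds+\frac12\int_0^2e^{A(s-2)}b_1v(t-s)\,ds .
\end{align*}
Differentiation shows that $Y=X+\mathbb Pv$ satisfies
\[
\dot Y(t)=AY(t)+Bv(t).
\]
This is Artstein's reduction \cite{Artstein}, and it plays the role of the transformation in \cite{MeiTang}.

Given $\omega>0$, choose $K$ and $H$ so that the eigenvalues of $A+BK^T$ and $A+HC$ have real part less than $-\omega$. The controller, with gain $k\ge2$, is
\begin{equation}\label{controller}
\left\{\begin{array}{l}
\widehat v(t)=2w(1,t)-w(1,t-1)+\frac12\int_{t-1}^tw_t(0,s)\,ds-\frac12\int_{t-2}^{t-1}w_t(0,s)\,ds,\\[1mm]
\dot{\widehat Y}=A\widehat Y+B\widehat v+H[C\widehat Y-CX-C\mathbb P\widehat v],\qquad \widehat Y(t)=0\ \text{ for }t\le0,\\[1mm]
p(t)=\widehat v(t)-K^T\widehat Y(t),\\[1mm]
u(t)=-\frac12w_t(0,t-1)-\frac k2\,p(t-\tau(t)).
\end{array}\right.
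\end{equation}
Here $0<\tau\le1/(2k^2)$, and either $\tau(t)=\tau$ or $t-\tau(t)=(\lfloor t/\tau\rfloor-1)\tau$. Both versions have latency $\tau$ and satisfy $\tau(t)\le k^{-2}$. The first is LTI and the second is digital. Substituting d'Alembert's formula gives $\widehat v(t)=v(t)$ for $t\ge2$.

This controller removes the local mean of $F$, so the energy that enters the string is governed by the local variance of $F$. Two lemmas will bound that variance. The first uses the theorem of Raikov \cite{Raikov} (see also \cite{Kneser}): nonempty compact sets $E,E'\subset\R/\mathbb Z$ satisfy
\begin{equation}\label{raikov}
|E+E'|\ge\min\{1,|E|+|E'|\},
\end{equation}
where $|\cdot|$ is Lebesgue measure. The pairing of levels by equal areas in the proof is a device of Korneichuk \cite{Korneichuk}.

\begin{lemma}\label{variance}
Let $\varphi$ and $D$ be continuous on $[0,\sigma]$, with $|\varphi(s)-\varphi(s')|^2\le D(|s-s'|)$ for all $s,s'$. If $\bar\varphi$ is the mean of $\varphi$, then
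\[
\int_0^\sigma(\varphi-\bar\varphi)^2ds\le\frac14\int_0^\sigma\max\{D(h),D(\sigma-h)\}\,dh .
\]
\end{lemma}
\begin{proof}
We may assume $\sigma=1$, $\bar\varphi=0$ and $\varphi\not\equiv0$. Put $\Omega(h)=\max\{D(h),D(1-h)\}\ge0$. Let $\varphi^*$ and $\Omega^*$ be the nondecreasing rearrangements of $\varphi$ and $\Omega$, which are continuous.

The function $G(x)=-\int_0^x\varphi^*$ is concave, vanishes at $0$ and $1$, and has a maximum $\ell_0>0$. For $0<\ell<\ell_0$, let $\alpha(\ell)<\beta(\ell)$ be the two solutions of $G=\ell$. Put $q_-=-\varphi^*(\alpha)>0$, $q_+=\varphi^*(\beta)>0$ and $x=\beta-\alpha$. Then $\alpha'=1/q_-$ and $\beta'=-1/q_+$, so
\begin{equation}\label{pair}
\int_0^1\varphi^2ds=\int_0^{\ell_0}(q_-+q_+)\,d\ell,\qquad -x'=\frac1{q_-}+\frac1{q_+}\ge\frac4{q_-+q_+}.
\end{equation}

The compact sets $\{\varphi\ge q_+\}$ and $\{\varphi\le-q_-\}$ have measures at least $1-\beta$ and $\alpha$. By (\ref{raikov}), their difference set modulo $1$ has measure at least $1-x$. If $h\in(0,1)$ belongs to it, then $\varphi(s)-\varphi(s')\ge q_-+q_+$ for some $s,s'$ with $s-s'\in\{h,h-1\}$. Hence $\Omega(h)\ge(q_-+q_+)^2$. It follows that $\Omega^*(x)\ge(q_-+q_+)^2$. By (\ref{pair}),
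\[
\int_0^1\varphi^2ds\le\frac14\int_0^{\ell_0}\Omega^*(x(\ell))\,(-x'(\ell))\,d\ell\le\frac14\int_0^1\Omega\,dh,
\]
as claimed.
\end{proof}

The second lemma selects a length $\sigma$ for which the maximum in Lemma \ref{variance} costs almost nothing.

\begin{lemma}\label{recurrence}
For every $\varepsilon\in(0,1)$ there is $Q\ge1$ with the following property. For every real continuous positive definite function $r$ on $\R$ and every $\sigma_0>0$, there is $\sigma\in[\sigma_0,Q\sigma_0]$ with
\[
\frac1\sigma\int_0^\sigma|r(h)-r(\sigma-h)|\,dh\le\varepsilon\,r(0).
\]
\end{lemma}
\begin{proof}
We may assume $r(0)=1$. By Bochner's theorem, $r(h)=\int e^{ih\nu}d\mu(\nu)$ for a probability measure $\mu$. Define
\[
m_\sigma(\nu)=\int e^{-\sigma^2(\nu-\nu')^2/2}d\mu(\nu')\in[0,1].
\]
This function is nonincreasing in $\sigma$. On $[0,\sigma]$, the number $1/\sigma$ is at most five times the centered Gaussian density of variance $\sigma^2$. We use that $r$ is even, expand the square against this density, and apply $2|ab|\le|a|^2+|b|^2$. This gives
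\begin{equation}\label{gauss}
\frac1\sigma\int_0^\sigma|r(h)-r(\sigma-h)|^2dh\le5\int m_\sigma(\nu)|1-e^{i\sigma\nu}|^2d\mu(\nu).
\end{equation}

Put $\eta=\varepsilon^2/60$ and $N=\lceil2/\eta\rceil$, and define $b>1$ by $e^{-b^2/2}=\eta/2$. By Dirichlet's approximation theorem there is $q=q(\eta)$ such that, for any $N$ real numbers $\theta_a$, some integer $1\le j\le q$ satisfies $|1-e^{ij\theta_a}|\le\eta$ for all $a$. Set $\Lambda=2qb/\eta$, $s_l=\Lambda^l\sigma_0$ and $Q=\Lambda^N$. By monotonicity, there is $0\le l<N$ with
\[
\int(m_{s_l}-m_{s_{l+1}})\,d\mu\le\eta .
\]

Let $E=\{m_{s_{l+1}}>\eta\}$. The closed interval of radius $b/s_{l+1}$ about any point of $E$ has $\mu$-measure greater than $\eta/2$. A maximal disjoint family of such intervals therefore has at most $N$ members. Every point of $E$ is within $2b/s_{l+1}$ of one of their centers $\nu_a$. Choose $j$ for the numbers $\theta_a=s_l\nu_a$, and put $\sigma=js_l\in[s_l,s_{l+1}]$. Then $|1-e^{i\sigma\nu}|\le2\eta$ on $E$. Since $m_\sigma\le m_{s_l}$, the right side of (\ref{gauss}) is at most $5(4\eta+4\eta+4\eta^2)\le\varepsilon^2$. The Cauchy--Schwarz inequality finishes the proof.
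\end{proof}

For $\omega\in\R$ we write
\[
\kappa(\omega)=\int_0^2e^{2\omega s}ds=\frac{e^{4\omega}-1}{2\omega},\qquad\kappa(0)=2 .
\]

\begin{theorem}\label{positive}
Let $M\ge0$ and $\omega>0$, and consider either

(i) the class $\mathcal S(L,M)$, with $2L^2\kappa(\omega)<1$, or

(ii) the class $\mathcal L(L,M)$, with $L^2\kappa(\omega)<1$.

\noindent For every sufficiently large $k$ there is $\Gamma$ such that both versions of (\ref{controller}) give (\ref{ISS}) on the class, for all $0<\tau\le1/(2k^2)$. In particular, $\mathcal S(L,M)$ can be stabilized if $L<1/2$, and $\mathcal L(L,M)$ can be stabilized if $L<1/\sqrt2$.
\end{theorem}
\begin{proof}
The letter $c$ denotes constants depending only on the plant matrices, $K,H,L,M$ and $\omega$. Put $\varphi(t)=f(z(t))$ and $\rho(t)=e^{-\omega t}\|z(0)\|+\|d\|_\infty$. We may assume $\rho>0$.

\emph{Step 1: the initial interval.} By (\ref{xi}) and (\ref{controller}),
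\begin{equation}\label{loop}
\xi(t)=-kp(t-\tau(t))+2F(t),\qquad t\ge1 .
\end{equation}
For $t<1$ there is an additional term $\xi(t-2)$, given by the initial state. For $t\le12$, the quantities $\|z\|$, $|\widehat Y|$ and $|p|$ are bounded on $[0,t]$ by $c(\|z(0)\|+\|\xi\|_{L^2(0,t)})$. Gronwall's inequality for $\int_0^t\xi^2$ therefore gives $C_k\ge1$, independent of $f,d,z(0)$ and $\tau$, such that
\[
\|z\|+|\widehat Y|+|p|\le C_k\rho\ \text{ on }[0,12],\qquad|\dot p|\le C_k\rho\ \text{ on }[4,12].
\]

Set $\Gamma=kC_k$ and $R=\Gamma\rho$. Then $R(t)\le R(s)\le e^{\omega(t-s)}R(t)$ for $s\le t$. Suppose (\ref{ISS}) fails, and let $T>12$ be the first time at which $\|z(T)\|=R(T)$. On $[0,T]$ we have $|\varphi|\le cR$ and $|d|\le R/k$.

\emph{Step 2: the lower-order terms.} For $t\ge4$ the error $\widetilde Y=\widehat Y-Y$ and the estimate $\widehat Y$ satisfy
\[
\dot{\widetilde Y}=(A+HC)\widetilde Y,\qquad\dot{\widehat Y}=(A+BK^T)\widehat Y+Bp+HC\widetilde Y .
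\]
Let $\Pi=\sup_{[4,T]}k|p|/R$. On $[4,T]$ these equations give $|\widetilde Y|\le cR/k$ and $|\widehat Y|+|\dot{\widehat Y}|\le c(1+\Pi)R/k$. Since $\dot p=\xi-K^T\dot{\widehat Y}$, equation (\ref{loop}) and Step 1 give $|\dot p|\le c(1+\Pi)R$ there. On $[5,T]$,
\begin{equation}\label{p}
\dot p+kp=2\varphi+e,\qquad e(t)=2d(t)+k[p(t)-p(t-\tau(t))]-K^T\dot{\widehat Y}(t).
\end{equation}
Because $\tau(t)\le k^{-2}$, we have $|e|\le c(1+\Pi)R/k$. Integrating (\ref{p}) from $t=5$, with $k\ge2\omega$, yields $\Pi\le c+c\Pi/k$. So $\Pi\le c$ for large $k$. Using $v=p+K^T\widehat Y$ and $X=Y-\mathbb Pv$, we obtain
\begin{equation}\label{small}
|p|+|v|+|e|+|\xi-\dot p|+|z|_0\le cR/k,\qquad|\xi|\le cR\qquad\text{on }[7,T].
\end{equation}

\emph{Step 3: the injected energy.} Let $J=[t-\sigma,t]\subset[7,T]$ with $\sigma\le2$, and let $m$ be a constant with $|m|\le\max_J|\varphi|$. By (\ref{p}), $\dot p+(kp-2m)=2(\varphi-m)+e$. Squaring gives
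\[
\dot p^2+\frac1k\frac{d}{dt}(kp-2m)^2\le[2(\varphi-m)+e]^2 .
\]
Integration over $J$ and (\ref{small}) give
\begin{equation}\label{energy}
\frac12\int_J\xi^2ds\le2\int_J(\varphi-m)^2ds+\frac ckR(t)^2 .
\end{equation}

In case (i), take $J=[T-2,T]$ and $m=0$. Since $|\varphi|\le(L+c/k)R$ on $J$,
\[
|z(T)|_1^2\le[2L^2\kappa(\omega)+c/k]\,R(T)^2 .
\]
Together with $|z(T)|_0\le cR(T)/k$, this contradicts $\|z(T)\|=R(T)$ when $k$ is large.

\emph{Step 4: the Lipschitz case.} Fix $\varepsilon\in(0,1)$, take $Q$ from Lemma \ref{recurrence}, and let $k\ge Q^2$. For $t\in[T-2,T]$ put
\[
g=\xi\,\mathbf 1_{[t-2,t]},\qquad r(h)=\frac12\int_\R g(s)g(s-h)\,ds .
\]
Then $r$ is continuous and positive definite, and $r(0)=|z(t)|_1^2\le R(t)^2$. Choose $\sigma\in[k^{-1/2},Qk^{-1/2}]$ by Lemma \ref{recurrence}, and let $J=[t-\sigma,t]$.

For $s,s'\in J$ and $0\le\theta\le2-\sigma$, both $s-\theta$ and $s'-\theta$ lie in $[t-2,t]$. For the remaining $\theta\le2$ we use $|\xi|\le cR$. Thus
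\[
|z(s)-z(s')|_1^2=\frac12\int_0^2|\xi(s-\theta)-\xi(s'-\theta)|^2d\theta\le2[r(0)-r(s-s')]+c\sigma R(t)^2 .
\]
By the Lipschitz condition, (\ref{small}) and $1/k\le\sigma$, Lemma \ref{variance} applies to $\varphi$ on $J$ with
\[
D(h)=2L^2[r(0)-r(h)]+c\sigma R(t)^2 .
\]

The integral of $g$ over any interval is a difference of two values of $v$ on $[t-2,t]$. So (\ref{small}) gives $|\int_0^\sigma r\,dh|\le cR(t)^2/k$. Moreover,
\[
\max\{D(h),D(\sigma-h)\}\le D(h)+2L^2|r(h)-r(\sigma-h)| .
\]
Let $m$ be the mean of $\varphi$ on $J$. The two lemmas yield
\[
\int_J(\varphi-m)^2ds\le\big[\tfrac12L^2+c\varepsilon+cQk^{-1/2}\big]\sigma R(t)^2 .
\]
Since $1/k\le k^{-1/2}\sigma$ and $R$ is nonincreasing, (\ref{energy}) becomes
\begin{equation}\label{block}
\frac12\int_J\xi^2ds\le\big[L^2+c\varepsilon+cQk^{-1/2}\big]\int_JR^2ds .
\end{equation}

Apply this first with $t=T$, then with $t$ equal to the left endpoint of the interval just obtained, and so on. After finitely many steps the intervals cover $[T-2,T]$, with an overshoot of at most $Qk^{-1/2}$. Summing (\ref{block}) gives
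\[
|z(T)|_1^2\le\big[L^2\kappa(\omega)+c\varepsilon+cQk^{-1/2}\big]R(T)^2 .
\]
Choosing first $\varepsilon$ small and then $k$ large, we again contradict $\|z(T)\|=R(T)$.
\end{proof}

\begin{remark}\rm
The constant $M$ is arbitrary, so Lipschitz functions of $X$, $w(0,t)$ and $w(1,t)$ may have any size. The wave norm of \cite{MeiTang} is $(|z|_1^2+\alpha|w(1)|^2)^{1/2}$. It lies between $|z|_1$ and $|z|_1+\sqrt\alpha\,|z|_0$, so our constants are the same in that norm for every $\alpha>0$. The absorbing term in (\ref{controller}) uses the exact travel time of the wave, as in \cite{Gugat}. We claim no robustness to an error in that time.
\end{remark}

\begin{remark}\rm
Without latency there is no limit on $L$, in agreement with \cite{MeiTang,HP}. For $t\ge1$ we have $\xi(t)=2w_t(1,t)-w_t(0,t-1)$. With $\gamma>0$, the instantaneous law
\[
2u(t)=-w_t(0,t-1)-\gamma\xi(t)-(1+\gamma)kp(t)
\]
turns (\ref{loop}) into $\xi=-kp+2F/(1+\gamma)$. This divides $L$ by the arbitrary factor $1+\gamma$.
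\end{remark}

\section{Failure of stabilization above the critical constants}

Fix a controller with latency $\tau$, and write (\ref{xi}) as
\[
\xi=U+2F,\qquad U(t)=\xi(t-2)+2u(t),\qquad t\ge0 .
\]
On an interval of length at most $\min\{\tau,2\}$, the function $U$ is fixed before $F$ is revealed. We shall choose $F$ interval by interval, and then show that it is a time-independent function of the state. Constructing the plant along the trajectory is the method of \cite{XieGuo}. Here the building blocks are rapidly oscillating pulses.

\begin{lemma}\label{pulse}
Let $\delta\in(0,1)$ and $h_*,\eta,W>0$. There is a finite set of functions $\psi\in C_c^\infty(0,\delta)$ satisfying
\[
|\psi|\le1,\qquad\|\psi\|_2^2\ge(1-\delta)\delta,\qquad|\langle\psi,\psi(\cdot-h)\rangle|\le\eta\ \text{ for }|h|\ge h_*,
\]
with the following property. For any finitely many $g_l\in L^2(\R)$ with $\sum_l\|g_l\|_2\le W$, some $\psi$ in the set satisfies $|\langle\psi,g_l(\cdot-h)\rangle|\le\eta$ for all $l$ and all $h\in\R$.
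\end{lemma}
\begin{proof}
Take $\chi\in C_c^\infty(0,\delta)$ and a smooth $2\pi$-periodic $\Theta$ of mean zero, both bounded by $1$ in modulus. Choose them so that $\|\chi\|_2^2$ times the mean of $\Theta^2$ exceeds $(1-\delta)\delta$. Put $\psi^{(m)}(t)=\chi(t)\Theta(mt^2)$. As $m\to\infty$, these functions tend weakly to $0$, and eventually $\|\psi^{(m)}\|_2^2\ge(1-\delta)\delta$.

Expand $\Theta$ in its absolutely convergent Fourier series. Then $\langle\psi^{(m)},\psi^{(m)}(\cdot-h)\rangle$ is a combination of the integrals
\[
\int\chi(t)\chi(t-h)e^{im[at^2-b(t-h)^2]}dt,\qquad a,b\in\mathbb Z\setminus\{0\}.
\]
For $a\ne b$ these are $O(m^{-1/2})$ by van der Corput's lemma. For $a=b$ they are $O(1/(m|h|))$ by integration by parts. Both bounds are uniform in $a,b,h$. So $\psi^{(m)}$ has the three displayed properties for all $m\ge m_0$.

Let $\mathcal F$ be the unitary Fourier transform and $G=\sum_l|\mathcal Fg_l|$. Then $\|G\|_2\le W$ and
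\[
|\langle\psi^{(m)},g_l(\cdot-h)\rangle|\le\langle|\mathcal F\psi^{(m)}|,G\rangle .
\]
The functions $|\mathcal F\psi^{(m)}|$ are bounded in $L^2$ and tend to $0$ pointwise, hence weakly. So the weakly open sets $\{G:|\langle|\mathcal F\psi^{(m)}|,G\rangle|<\eta\}$, $m\ge m_0$, cover the weakly compact ball of radius $W$. A finite subcover gives the required set.
\end{proof}

We now describe the construction. Fix $\lambda\in\R$, $\varepsilon>0$ and a horizon $T\in\mathbb N$. If $\lambda>0$, we also allow $T=\infty$. Let $\delta=1/N\le\min\{\tau,1/4\}$ with $N\in\mathbb N$, and let $I_j=[j\delta,(j+1)\delta]$ for $-N\le j<NT$. Put
\[
a(t)=\varepsilon e^{\lambda t},\qquad a_j=2\max_{[-2,0]}a\ \ (j<0),\qquad a_j=\min_{I_j}a\ \ (j\ge0).
\]
Fix also a tolerance $\eta>0$ and numbers $h_j\in(0,\delta/2]$, nondecreasing in $j$. We take
\[
F=\sum_ja_j\psi_j,\qquad\xi=U+2F,\qquad U=0\text{ for }t<0,
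\]
where $\psi_j$ is supported in $I_j$. For negative times this defines the initial state, completed by $X(0)=0$ and $w(1,0)=0$. Thus $\|z(0)\|\le c_\lambda\varepsilon$, where $c_\lambda$ depends only on $\lambda$, and $|F(t)|\le a(t)$ for $t\ge0$.

The $\psi_j$ are chosen in increasing order of $j$. At step $j$, the function $U$ is known up to the end of $I_j$. We apply Lemma \ref{pulse}, translated to $I_j$, with $h_*=h_j$ and tolerance $\eta/(1+2\sum_{l\le j}a_l)$. The functions $g_l$ are
\begin{equation}\label{list}
U\mathbf 1_{(-\infty,(j+1)\delta]},\qquad\mathbf 1_{[0,\delta]},\qquad\psi_l\ \ (l<j),
\end{equation}
and $W$ is any bound for the sum of their norms. This gives
\begin{equation}\label{orth}
\langle\xi,\psi_j\rangle\ge2a_j\|\psi_j\|_2^2-\eta,\qquad|\langle\xi(\cdot-h),\psi_j\rangle|\le\eta\ \text{ for }h\ge h_j .
\end{equation}

For $t\ge0$, let $\mathcal J(t)=\{j:I_j\subset[t-2,t-\delta]\}$ and $i(t)=\max\mathcal J(t)$. Define, in $L^2(-2,0)$,
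\[
\Psi^t=\sum_{j\in\mathcal J(t)}a_j\psi_j(t+\cdot),\qquad\mathbf e^t=\Psi^t/\|\Psi^t\|_2 .
\]

\begin{lemma}\label{geometry}
Let $\theta\in(0,1)$. Take $\delta$ small, depending on $\lambda,\theta,\tau$, and then $\eta$ small, independently of the $h_j$ and of $U$. For $0\le s\le t\le T$, with $i=i(t)$:

(a) $\langle\xi^t,\mathbf e^t\rangle\ge2\theta\sqrt{\kappa(-\lambda)}\,a(t)$;

(b) if $t-s\ge h_i$, then $|\langle\xi^s,\mathbf e^t\rangle|\le2\eta/\delta$;

(c) if $t-s<h_i$, then $\|\xi^t-\xi^s\|_2\ge a_i\sqrt\delta\,(t-s)/(2h_i)$.
\end{lemma}
\begin{proof}
Let $\bar a$ be the step function equal to $a_j$ on $I_j$ and to $0$ before $-1$. The factor $2$ in $a_j$, $j<0$, compensates for the interval $[-2,-1]$, so
\[
\int_{t-2}^t\bar a^2\ge e^{-2|\lambda|\delta}\int_{t-2}^ta^2=e^{-2|\lambda|\delta}\kappa(-\lambda)a(t)^2 .
\]
Restricting the first integral to the intervals indexed by $\mathcal J(t)$ loses a set of length at most $3\delta$. Therefore $\|\Psi^t\|_2^2\ge[\kappa(-\lambda)-O(\delta)]a(t)^2$, with a constant depending only on $\lambda$.

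By the Cauchy--Schwarz inequality, $\sum_{j\in\mathcal J(t)}a_j\le2\|\Psi^t\|_2/\delta$. Now (\ref{orth}) gives (b), and also $\langle\xi^t,\mathbf e^t\rangle\ge2\|\Psi^t\|_2-2\eta/\delta$. Since $a$ has a positive lower bound on the horizon, (a) follows.

For (c), let $h=t-s>0$ and $m=\lceil h_i/h\rceil$, so that $h_i\le mh\le2h_i\le\delta$. For small $\eta$, (\ref{orth}) gives
\[
a_i\delta\le\langle\xi-\xi(\cdot-mh),\psi_i\rangle\le\sqrt\delta\,\|\xi-\xi(\cdot-mh)\|_{L^2(I_i)}\le\sqrt\delta\,m\,\|\xi^t-\xi^s\|_2 .
\]
The last step is the triangle inequality, using $I_i-lh\subset[t-2,t]$ for $0\le l<m$. As $m\le2h_i/h$, this proves (c).
\end{proof}

Below we use McShane's theorem \cite{McShane}: a real Lipschitz function on a subset of a metric space extends to the whole space with the same Lipschitz constant.

\begin{theorem}\label{sector}
Let $2L^2\kappa(-\lambda)>1$, and let $T\in\mathbb N$, or $T=\infty$ if $\lambda>0$. For every controller with positive latency and every $\varepsilon>0$, there are $f\in\mathcal S(L,0)$ and an initial state with $\|z(0)\|\le c_\lambda\varepsilon$ such that, with $d=0$,
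\begin{equation}\label{growth}
|z(t)|_1\ge\varepsilon e^{\lambda t}/L,\qquad0\le t<T .
\end{equation}
In particular, if $L>1/2$, some closed-loop trajectory grows exponentially. If $2L^2\kappa(\omega)>1$, then (\ref{ISS}) cannot hold on $\mathcal S(L,0)$ with rate $\omega$.
\end{theorem}
\begin{proof}
Choose $\theta$ with $\theta L\sqrt{2\kappa(-\lambda)}\ge1$, and run the construction with $h_j=\delta/2$. By (a) and (\ref{xi}),
\[
L|z(t)|_1\ge a(t)\ge|F(t)|,
\]
which gives (\ref{growth}). It remains to realize $F$ as a function of the state.

For small $\eta$, (a) and (b) bound $\|\xi^t-\xi^s\|_2$ below by a positive constant when $t-s\ge\delta/2$. For smaller $t-s$ we have (c). Since $F$ is smooth, the rule $\xi^t\mapsto F(t)$ is well defined, and it is Lipschitz when $t$ is restricted to a bounded interval.

If $T<\infty$, let $g$ be a Lipschitz extension of this rule to $L^2(-2,0)$. If $T=\infty$, then $\|\xi^t\|_2\to\infty$. So the restriction of the rule to the ball of radius $m+1$ has a Lipschitz extension $g_m$, for each integer $m\ge0$. In this case put
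\[
g=\sum_{m\ge0}\max\big\{0,\,1-\big|\|\cdot\|_2-m\big|\big\}\,g_m,
\]
which is a locally Lipschitz extension.

Let $f(z)$ be $g(\Xi z)$ truncated to $[-L|z|_1,L|z|_1]$. Then $f\in\mathcal S(L,0)$ and $f(z(t))=F(t)$. By uniqueness, the constructed trajectory is the closed-loop solution.

If $L>1/2$, we may take $\lambda>0$ and $T=\infty$. For the last assertion, take $-\lambda$ slightly smaller than $\omega$ and let $T$ be large.
\end{proof}

For the Lipschitz class, the speed of $F$ must also be limited by the speed of the state. We arrange this by making each pulse much slower than the preceding ones. The earlier pulses are still traveling in the string, and they move the state fast enough.

\begin{theorem}\label{lip}
Consider a controller with positive latency. Suppose that $L>1$, or that $L>1/\sqrt2$ and the controller is digital. For all $\varepsilon_0,E>0$ there are $f\in\mathcal L(L,0)$ and an initial state with $\|z(0)\|\le\varepsilon_0$ such that, with $d=0$,
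\[
\sup_{t\ge0}|z(t)|_1\ge E .
\]
In particular, the controller does not stabilize $\mathcal L(L,0)$.
\end{theorem}
\begin{proof}
Take $\lambda>0$ small and $\theta$ close to $1$, so that $\mu=\theta\sqrt{\kappa(-\lambda)/2}$ satisfies $\mu L>1$ in the first case and $\mu L>1/\sqrt2$ in the second. Then (a) reads
\begin{equation}\label{a}
\langle\xi^t,\mathbf e^t\rangle\ge2\sqrt2\,\mu\,a(t).
\end{equation}
Fix $\delta$ as in Lemma \ref{geometry}, put $\varepsilon=\varepsilon_0/c_\lambda$, and take $T\in\mathbb N$ with $2\mu a(T)\ge E$.

\emph{Step 1: a bound on $U$.} Put $E'=\sqrt{2T}\,E+2a(T)\sqrt T$. During the construction, let $T'$ be the first time at which $\|U\|_{L^2(0,T')}=E'$, or $T'=T$ if there is none. After $T'$ we replace $U$ by zero. The modified $U$ is still known on $I_j$ before $\psi_j$ is chosen, so Lemma \ref{geometry} applies. The given controller is obeyed up to time $T'$.

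If $T'=T$, then $|z(T)|_1\ge E$ by (\ref{a}). Otherwise $\|\xi\|^2_{L^2(0,T')}\ge2TE^2$. The interval $[0,T']$ is covered by at most $T$ windows $[t-2,t]$ with $0\le t\le T'$. Hence $|z(t)|_1\ge E$ for one of them.

\emph{Step 2: the scales.} The sum of the norms in (\ref{list}) now has a bound $W$ that is known in advance. Fix a small $\eta$, and choose the $h_j$ in \emph{decreasing} order of $j$, starting from $\delta/2$. Once $h_l$ is fixed for all $l>j$, so are the finite sets from which these $\psi_l$ will be drawn. We therefore have a bound $\nu_j$ for $|\dot F|$ on $[(j+1)\delta,T]$, whatever the controller does. Choose $h_j\le h_{j+1}$ with
\[
4\nu_jh_j\le a_j\sqrt\delta .
\]
Then run the construction. Below, $o(1)$ denotes terms that tend to zero with $\eta$, uniformly in $s,t$, the $h_j$ and the choices made.

\emph{Step 3: the Lipschitz bound.} We claim that, for small $\eta$,
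\begin{equation}\label{claim}
|F(t)-F(s)|\le L|z(t)-z(s)|_1,\qquad0\le s<t\le T .
\end{equation}
Put $i=i(t)$ and $h=t-s$. If $h<h_i$, then $s\ge(i+1)\delta$, and (c) gives
\[
|F(t)-F(s)|\le\nu_ih\le\tfrac12\|\xi^t-\xi^s\|_2=|z(t)-z(s)|_1/\sqrt2 .
\]
Now let $h\ge h_i$. By (\ref{a}) and (b), $|z(t)-z(s)|_1\ge2\mu a(t)-o(1)$. Since $|F(t)-F(s)|\le2a(t)$, this proves (\ref{claim}) when $\mu L>1$.

Suppose instead that the controller is digital. Since $\xi=0$ on $[-2,-1]$, the function $U$ is a step function with at most $T/\tau+1$ nonzero pieces. Because $\mathbf 1_{[0,\delta]}$ appears in (\ref{list}), every interval $J$ satisfies
\[
\Big|\int_J\psi_j\Big|\le\min\{2\eta,|J|\}\le\sqrt{2\eta|J|}.
\]
By the Cauchy--Schwarz inequality, the inner product of $\psi_j$ with \emph{any} translate of $U$ is at most $E'\sqrt{2\eta(T/\tau+1)}$ in modulus. All translates of two distinct pulses have inner product at most $\eta$ in modulus. The same holds for $\psi_j$ and $\psi_j(\cdot\pm h)$ when $j\le i$, since $h\ge h_i\ge h_j$. Consequently
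\[
\langle\xi^t,\mathbf e^s\rangle=o(1),\qquad\langle\mathbf e^t,\mathbf e^s\rangle=o(1).
\]
Testing $\xi^t-\xi^s$ against $\mathbf e^t-\mathbf e^s$, and using (\ref{a}) and (b), we get
\[
|z(t)-z(s)|_1\ge\sqrt2\,\mu\,[a(t)+a(s)]-o(1).
\]
Since $|F(t)-F(s)|\le a(t)+a(s)$ and $\sqrt2\,\mu L>1$, this proves (\ref{claim}).

Finally, (\ref{a}) gives $|F(t)|\le L|z(t)|_1$. So the rule $0\mapsto0$, $\xi^t\mapsto F(t)$ has Lipschitz constant at most $L/\sqrt2$ in $L^2(-2,0)$. Extend it by McShane's theorem and compose with $\Xi$. This gives $f\in\mathcal L(L,0)$, whose closed-loop solution is the constructed trajectory up to time $T'$.
\end{proof}

Against an LTI controller a single linear uncertainty suffices. The proof is a high-frequency form of the classical observation that the sensitivity function of a delayed loop cannot be uniformly smaller than one.

\begin{theorem}\label{lti}
Let $L>1/\sqrt2$. Suppose that an LTI controller with positive latency gives (\ref{ISS}) for $f=0$. Then there are a linear $f\in\mathcal L(L,0)$ and a bounded $d$ for which the solution with $z(0)=0$ grows exponentially.
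\end{theorem}
\begin{proof}
We may assume $\tau\le2$. For $f=0$ and $z(0)=0$, let $\mathcal T$ be the map $d\mapsto\xi$. It is linear, causal and shift invariant. By (\ref{xi}), $(\mathcal T-2I)d$ up to time $t$ depends only on $d$ up to time $t-\tau$. Hence (\ref{ISS}) gives a constant $c$ with
\begin{equation}\label{T}
\|((\mathcal T-2I)d)^t\|_2\le c\,\|d\|_{L^\infty(-\infty,t-\tau)} .
\end{equation}
By shift invariance and continuity, $\mathcal T$ extends to complex locally bounded inputs on $\R$ that tend to zero at $-\infty$. The extension is shift invariant and satisfies (\ref{T}), after enlarging $c$.

For $\re s>0$, shift invariance gives $\mathcal T(e^{st})=2S(s)e^{st}$, and $S$ is holomorphic. By (\ref{T}) at $t=0$,
\[
|S(s)-1|\le c'(1+\re s)^{1/2}e^{-\tau\re s}.
\]
By Montel's theorem, a subsequence of $S(\cdot+im)$, $m\in\mathbb N$, converges locally uniformly to a bounded holomorphic function $S_\infty$. It satisfies $S_\infty(s)\to1$ as $\re s\to\infty$.

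Fix $\lambda>0$ with $L^2\kappa(-\lambda)>1$. The maximum principle for bounded functions on a half-plane gives $\sup_\nu|S_\infty(\lambda+i\nu)|\ge1$. So there is a sequence $s=\lambda+i\nu$, $\nu\to\infty$, along which $|S(s)|\ge1-o(1)$.

For $\zeta\in\mathbb C$, put $\phi(x)=\re(\zeta e^{\bar sx})$ on $(-2,0)$. Then
\[
\int_{-2}^0\phi(x)e^{sx}dx=\tfrac12\kappa(-\lambda)\zeta+O(|\zeta|/\nu),\qquad2\|\phi\|_2^2=[\kappa(-\lambda)+O(1/\nu)]\,|\zeta|^2 .
\]
For large $\nu$ we can therefore solve the real-linear equation $2S(s)\int_{-2}^0\phi(x)e^{sx}dx=1$ for $\zeta$. The functional $f(z)=\langle\phi,\Xi z\rangle$ then has Lipschitz constant
\[
\sqrt2\,\|\phi\|_2=\frac{1+o(1)}{|S(s)|\sqrt{\kappa(-\lambda)}}
\]
with respect to $|\cdot|_1$. Fix $s$ in the sequence for which this is less than $L$.

Consider the trajectory with $z(0)=0$ and total disturbance $F(t)=\re e^{st}$ for $t\ge0$. It satisfies
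\[
\xi=\re[2S(s)e^{st}]-\mathcal T(\mathbf 1_{\{t<0\}}\re e^{st}).
\]
By (\ref{T}), the last term is bounded in $L^2(t-2,t)$, uniformly in $t$. Thus $|z(t)|_1$ grows like $e^{\lambda t}$, while $d=F-f(z)$ is bounded. This trajectory is the closed-loop solution for the pair $(f,d)$.
\end{proof}

\begin{remark}\rm
The results of \cite{DLP,LRW} concern a fixed linear feedback into which a delay is inserted. In Theorem \ref{sector} the controller may be designed for the latency, may know the full state history, and may use inputs of any amplitude and bandwidth. So no redesign of the estimators in \cite{MeiTang,HP} can retain their tolerance of arbitrary internal uncertainty for (\ref{plant}) once there is latency. The bad $f$ depends on the controller, as it does in \cite{XieGuo}.
\end{remark}

\begin{remark}\rm
Theorem \ref{sector} shows that no argument based only on the bound $|f(z)|\le L|z|_1$ can pass $1/2$. Theorems \ref{positive} and \ref{lti} show that LTI feedback nevertheless tolerates all nonlinear Lipschitz uncertainties up to the critical size for linear ones. Also, the term $\|d\|_\infty$ in (\ref{ISS}) cannot be dropped, even for $f=0$. Choose $d=\pm1$ with the sign of $U$, interval by interval. Then $|\xi|\ge2$ for $t\ge0$, and so $|z(t)|_1\ge2$ for $t\ge2$.
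\end{remark}

\section{Concluding remarks}

For the cascade (\ref{plant}), under the standing controllability and observability conditions, the internal uncertainty that feedback can overcome is discontinuous in the latency. It is unlimited at zero latency. As a positive latency tends to zero, its limit is $1/2$ for the sector class. For the Lipschitz class the limit is $1/\sqrt2$ with LTI or digital controllers. The linear output feedback (\ref{controller}) works for every $L$ below these values, although the gain supplied by the proof may be very large.

Two questions about the Lipschitz class remain open. The first is the exact constant in $[1/\sqrt2,1]$ for unrestricted controllers. Such a controller can replay earlier high-frequency signals, and this defeats the two-sided orthogonality used in Theorem \ref{lip}. The second is whether the bounds of that theorem persist when one asks only that each trajectory be bounded, with no uniformity over the class.

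\end{document}
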